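# Unrestricted equilibrium selection creates a fourth-root barrier for logit peer effects on near-regular, high-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With binary outcomes, the linear-in-means model is a game that may have many Nash equilibria. We ask how well its contagion coefficient $\beta$ can be estimated when nothing is known about which equilibrium is played. We assume independent logistic shocks, bounded covariates and coefficients, $|\beta|\le b<4$, and one undirected network whose $n$ nodes all have degree of order $d\ge C\log n$. On every such network, the minimax error lies between constant multiples of $\sqrt{d/n}+\{d\log(e+n/d^2)\}^{-1/2}$ and $\sqrt{d/n}+d^{-1/2}$. The first term comes from asymptotic collinearity and the second from equilibrium selection. The smallest error available in this class is therefore of order $n^{-1/4}$, and it occurs exactly when $d\asymp\sqrt n$. The upper bound is attained by adding a log-determinant to the logit likelihood, and needs no rank condition on the covariates. In Bernoulli experiments with $\sqrt n\ll d\ll n$, an interior parameter and $\beta>0$, this estimator gives valid normal confidence intervals under every selection rule, while logistic regression is inconsistent.

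## 1 Introduction

Many behaviors studied for peer influence, such as smoking or adopting a technology, are binary. Let $A$ be the adjacency matrix of a network on $n$ nodes, let $D$ be the diagonal matrix of degrees $d_i$, and put $G=D^{-1}A$. The binary counterpart of the linear-in-means model is

$$Y_i=\mathbf 1\{\beta[GY]_i+X_i^\top\gamma\ge\varepsilon_i\},\qquad i=1,\dots,n.\tag{1}$$

The contagion coefficient $\beta$ measures the response of node $i$ to the share of its peers who act. The covariates $X_i$ may include a treatment and the share of treated peers.

Equation (1) says that $Y$ is a Nash equilibrium of a game of complete information. There can be several, so the parameters do not determine the law of the data (Heckman, 1978; Tamer, 2003). One response is to assume a selection rule and simulate the likelihood (Krauth, 2006; Soetevent and Kooreman, 2007; Graham and Pelican, 2023). Another is to bound the parameters using subnetworks (Li and Zhao, 2016). Leung (2019) gives limit theory for sparse networks under weak dependence conditions. Menzel (2016) shows that having many players simplifies inference when payoffs depend on population-wide aggregates. This suggests that large neighborhoods might remove the selection problem.

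Large neighborhoods have a cost, however. For continuous outcomes, Hayes and Levin (2024) show that in randomized experiments the peer averages become collinear with the intercept as degrees grow. They obtain a minimax lower bound $1/\|G\|_F$, which is of order $\sqrt{d/n}$ when degrees are of order $d$. The same rate appears in Lee (2004), and Wang and Jadbabaie (2025) show that least squares is generally inconsistent in this regime. In these linear models the equilibrium is unique, and the bound always favors sparser networks.

We show that in the binary model the two difficulties compound. The heuristic is as follows. Two adjacent players who are both within $1/d$ of indifference can sustain either action together, so selection controls a fraction $1/d$ of the outcomes. Under collinearity, peer averages vary only by $d^{-1/2}$. Changing $\beta$ by $h$, and compensating in the intercept, then changes a fraction $h/\sqrt d$ of the outcomes. Selection should be able to hide $h\approx d^{-1/2}$, while sampling noise hides $h\approx\sqrt{d/n}$. The product of these two errors is $n^{-1/2}$ at every density.

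**Our contributions.** For logistic shocks, bounded covariates and coefficients, and any undirected network with degrees in $[d,Kd]$, we prove the following.

1. For $|\beta|\le b<4$ and $d\ge C\log n$, we bound the minimax error under unrestricted selection (Theorem 1). The bounds match for $d\gtrsim\sqrt n$, and otherwise differ by a factor $\sqrt{\log(e+n/d^2)}$.
2. Under asymptotic collinearity with $\beta>0$ and $1\ll d\ll n$, logistic regression is inconsistent at interior parameters (Proposition 1). We give a corrected estimator whose guarantees hold at all equilibria at once when $|\beta|\le b<4$, and at all equilibria near a stable state for stronger interactions (Theorem 2).
3. For small $\beta>0$ and $d\ge C\log n$, selection among pure equilibria can imitate a change in $\beta$, in total variation distance on the whole outcome vector (Theorem 3).

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\|\cdot\|_{L^q}$ for moments. Scalar functions act entrywise on vectors. We write $S+k$ and $S-k$ for adding or removing one element. The positive constants $c,C$ may change between occurrences, and never depend on $n$, $d$, $A$ or $X$.

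## 2 The binary linear-in-means model

Fix $K\ge1$, $b,L>0$ and an integer $M$. The following holds throughout.

**Assumption 1.** The matrix $A$ is symmetric and binary with zero diagonal, and $1\le d\le d_i\le Kd$. The matrix $X\in[-1,1]^{n\times M}$ has first column $\mathbf 1$. The parameter $\theta=(\beta,\gamma)$ lies in $\Theta=[-b,b]\times[-L,L]^M$. Given $(A,X)$, the shocks are independent with the standard logistic distribution function $F$ and density $f=F(1-F)$.

We condition on $(A,X)$. Let $\mathcal E$ be the random set of solutions of (1). Almost surely it contains the maximizer of $\frac\beta2y^\top Ay+\sum_id_i(X_i^\top\gamma-\varepsilon_i)y_i$, so it is nonempty. A *selection rule* $\mathsf s$ picks $Y\in\mathcal E$, using all the shocks and possibly further randomness. The minimax error is

$$\mathcal R(A,X)=\inf_{\hat\beta}\ \sup_{\theta\in\Theta}\ \sup_{\mathsf s}\ \mathbb E_{\theta,\mathsf s}|\hat\beta-\beta|.$$

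**Definition 1.** Fix $\kappa<1$ and $w_0>0$. A *stable state* is a solution of $\mu=F(\beta G\mu+X\gamma)$ such that $|\beta|f(\beta u+X_i^\top\gamma)\le\kappa$ whenever $|u-[G\mu]_i|\le w_0$. We write $\mathcal E_\mu=\{y\in\mathcal E:\|G(y-\mu)\|_\infty\le w_0\}$.

Since $f\le1/4$, the condition $b<4$ is the analogue of $|\beta|<1$ in the linear model. When it holds we take $\kappa=b/4$ and $w_0=1$. Then $\mu$ is unique by contraction, and $\mathcal E_\mu=\mathcal E$. This $\mu$ is the equilibrium of the incomplete information game in the style of Brock and Durlauf (2001). Its uniqueness does not make $Y$ unique.

**Definition 2.** A sequence of models is *asymptotically collinear* if $\|G\mu-a\mathbf 1\|^2=O(n/d)$ for some $a=a_n\in[0,1]$.

This is a quantitative form of the degeneracy studied by Hayes and Levin.

**Example 1 (Bernoulli experiments).** Let $b<4$ and $X=[\mathbf 1\ \ T\ \ GT]$, where the $T_i$ are independent Bernoulli variables with a fixed mean in $(0,1)$. Then Definition 2 holds in probability. Moreover, with probability tending to one, $\|G\mu-a\mathbf 1\|_\infty\le C\sqrt{\log n/d}$ and, if $d=o(n)$, $\lambda_{\min}(X^\top X)\ge cn/d$. See Appendix E.

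## 3 Density trades one source of error for another

**Theorem 1.** *Suppose $b<4$. There are constants $c,C$, depending only on $K,M,b,L$, such that for all $A$ and $X$ satisfying Assumption 1 with $d\ge C\log n$,*

$$c\left(\sqrt{\frac dn}+\frac1{\sqrt{d\log(e+n/d^2)}}\right)\le\mathcal R(A,X)\le C\left(\sqrt{\frac dn}+\frac1{\sqrt d}\right).$$

The proof is in Appendix D. Both bounds hold for each individual network, whether it is a union of cliques, a spatial graph or a draw from a blockmodel. They also hold for each covariate matrix, so no assignment of treatments avoids the lower bound.

With $x=n/d^2$, the lower bound equals $cn^{-1/4}\{x^{-1/4}+x^{1/4}/\sqrt{\log(e+x)}\}$. This gives the barrier of the title.

**Corollary 1.** *Under the conditions of Theorem 1, $\mathcal R\ge cn^{-1/4}$. Along any sequence of such networks, $\mathcal R=O(n^{-1/4})$ if and only if $d\asymp\sqrt n$, and $\mathcal R\to0$ if and only if $d=o(n)$.*

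One might take the second term in Theorem 1 for the width of an identified set. The next example shows that it need not be.

**Example 2 (Identified but slowly estimable).** Let the network be bipartite, and consider the family with index $\beta([GY]_i-\frac12)$ and $\beta\ge0$. Let $y^\circ$ be the indicator of one side. Under $y^\circ$ every player acts against all of its neighbors. If $y^\circ$ is an equilibrium, all actions are therefore dominant, and there is no other equilibrium. Hence $\mathbb P(Y=y^\circ)=F(-\beta/2)^n$ under every selection rule, and $\beta$ is point identified in this family. The lower bound of Theorem 1 is proved inside the same family.

## 4 Logistic regression is inconsistent under collinearity, but can be repaired

Write $m^\theta=\beta Gy+X\gamma$ and $\ell(\theta)=\sum_i\{y_im_i^\theta-\log(1+e^{m_i^\theta})\}$. Let $\tilde\theta$ maximize $\ell$ over $\Theta$. This is logistic regression of $y$ on $[Gy\ \ X]$.

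**Proposition 1.** *Let $b<4$, and fix $\theta$ in the interior of $\Theta$ with $\beta>0$. Along an asymptotically collinear sequence with $1\ll d\ll n$, there is $c>0$ such that, with probability tending to one, $\tilde\beta(y)\ge\beta+c$ for every $y\in\mathcal E$.*

A player's shock returns to its own peer average with weight of order $1/d$. This shifts the score by order $n/d$, and under collinearity the information is also of order $n/d$. In the linear model the Jacobian in the likelihood removes the shift (Ord, 1975). The binary model has no likelihood, but a similar term still works.

Fix a smooth concave $g:\mathbb R\to\mathbb R$ that equals $\log(1-x)$ on $[-\kappa,\kappa]$. For $\phi\in(0,1/4]^n$, the eigenvalues $\lambda_k(\phi)$ of $\operatorname{diag}(\phi)G$ are real. Define

$$J(\beta,\phi)=\sum_kg(\beta\lambda_k(\phi)),\qquad\hat\theta\in\arg\max_{\theta\in\Theta}\ \big\{\ell(\theta)+J(\beta,f(m^\theta))\big\}.\tag{2}$$

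When $b<4$, the added term is simply $\log\det\{I-\beta\operatorname{diag}(f(m^\theta))G\}$. With $\hat\phi=f(m^{\hat\theta})$, put

$$\hat V=\min_{\gamma'\in\mathbb R^M}\sum_i\hat\phi_i([Gy]_i-X_i^\top\gamma')^2-\partial_\beta^2J(\hat\beta,\hat\phi).$$

Neither quantity requires solving or simulating the game.

**Theorem 2.** *Let $b$ be arbitrary, let $\theta\in\Theta$, and let $\mu$ be a stable state. Maxima over the empty set are zero.*

*(a) With $C$ depending only on $K,M,b,L,\kappa,w_0,g$,*

$$\mathbb E\max_{y\in\mathcal E_\mu}|\hat\beta(y)-\beta|\le C\big(\sqrt{d/n}+d^{-1/2}\big).$$

*(b) Fix $\theta$ in the interior of $\Theta$. Consider an asymptotically collinear sequence with $\sqrt n\ll d\ll n$ and $\lambda_{\min}(X^\top X)\ge cn/d$. There are random variables $N_n\Rightarrow\mathcal N(0,1)$, not depending on $y$, such that*

$$\max_{y\in\mathcal E_\mu}\big|\hat V(y)^{1/2}(\hat\beta(y)-\beta)-N_n\big|\to0\quad\text{in probability.}$$

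Both results are proved in Appendix B. When $b<4$, part (b) shows that $\hat\beta\pm1.96\,\hat V^{-1/2}$ has asymptotic coverage 95% under every selection rule.

## 5 Equilibrium selection can imitate contagion

The heuristic of Section 1 counts the outcomes that selection can change. That does not prove a lower bound. Two equilibria never differ in a single action, so selection must move connected groups, and this could leave a detectable pattern. The next result shows that the pattern can be concealed.

**Theorem 3.** *There is $\beta_*>0$, depending only on $K,M,L$, with the following property. Let $\theta\in\Theta$ have $0<\beta\le\beta_*$. Let $a\in[0,1]$ and $w\ge\|G\mu-a\mathbf 1\|_\infty$. Obtain $\theta_h$ from $\theta$ by adding $h\in[0,\beta]$ to $\beta$ and subtracting $ha$ from the intercept. If $hw\le c/d$, there are selection rules $\mathsf s,\mathsf s'$ for which the laws of $Y$ satisfy*

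$$\mathrm{TV}(\mathbb P_{\theta,\mathsf s},\mathbb P_{\theta_h,\mathsf s'})\le Ch\sqrt{n/d}\;e^{-cdw^2}+n^2e^{-cd}.$$

*The constants depend only on $K,M,L,\beta$.*

The proof is in Appendices C and D. It rests on writing a change in one action as the difference between a change in three actions and a change in two.

**Example 3 (Bernoulli experiments, continued).** Take $w=C\sqrt{\log n/d}$ and $d\ge C\log n$, with $C$ large. For small $\beta>0$ and typical assignments, values of $\beta$ that are $c/\sqrt{d\log n}$ apart can produce laws within $n^{-10}$ of each other. This holds whatever the treatment coefficients in $\Theta$ are. Even $n^9$ independent replications of the game could not reliably separate the two values.

## 6 Discussion

With continuous outcomes, asymptotic collinearity is a reason to prefer sparse networks. With binary outcomes and unknown selection, there is an interior optimum in the class we study. Above $d=\sqrt n$, selection has no first-order effect on our estimator. Below it, selection sets the rate, and adding nodes at a given degree helps at most logarithmically.

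Several questions remain. We have not closed the logarithmic gap for $d\ll\sqrt n$, and the exact factor may depend on the network. The lower bound does not cover degrees below $C\log n$, where events such as the one in Example 2 can become observable. For $|\beta|\ge4$ we treat only equilibria near a given stable state. Finally, all results assume independent shocks, which rules out latent homophily.

## Appendix A Iterated dominance and moment bounds

Put $U_i=F(\varepsilon_i)$, so the $U_i$ are independent and uniform. In this appendix the best response of $i$ is $\mathbf 1\{U_i\le p_i(y)\}$. Here $p_i(y)=P_i([Gy]_i)$, and $P_i:[0,1]\to(0,1)$ is any monotone $\kappa$-Lipschitz function. Let $\mu$ be the unique solution of $\mu=p(\mu)$. Put $\eta_i=\mathbf 1\{U_i\le\mu_i\}$ and $\zeta=\eta-\mu$. The $\zeta_i$ are independent and centered.

A *cube* is a nonempty product subset of $\{0,1\}^n$, and a player is *free* in it if it takes both actions. A cube is *$S$-supported* if every action that a player outside $S$ takes in it is a best response to some profile in it. There is a largest such cube, $\mathcal C(S)$. It is what survives iterated deletion of dominated actions when the players in $S$ are exempt (compare Milgrom and Roberts, 1990). Let $\mathcal D(S)$ be its set of free players, and let $I_k(S)=(\min p_k,\max p_k]$, with extrema over $\mathcal C(S)$.

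Maximality gives four facts.

* **(F1)** $\mathcal C(S)$ contains every equilibrium, increases with $S$, and does not depend on $U_S$. Also $S\subseteq\mathcal D(S)$.
* **(F2)** The actions of $k\notin S$ in $\mathcal C(S)$ are exactly its best responses to $\mathcal C(S)$.
* **(F3)** If $R\subseteq S\subseteq\mathcal D(R)$, then $\mathcal C(S)$ is $R$-supported, so $\mathcal C(S)=\mathcal C(R)$.
* **(F4)** Let $k\notin S$. If $U_k\in I_k(S+k)$, then $\mathcal C(S)=\mathcal C(S+k)$. If $U_k$ lies below or above this interval, then $k$ is not free, and $\mathcal C(S)$ is the same as for $U_k=0$ or $U_k=1$, respectively.

For the last claim, note that every $S$-supported cube lies in $\mathcal C(S+k)$, where the best response of $k$ is constant.

Let $\mathcal D^+(S)$ be the set of $k$ with $y_k\ne\eta_k$ for some $y\in\mathcal C(S)$. It contains $\mathcal D(S)$, increases with $S$, and does not depend on $U_S$. Let $I_k^+(S)$ be the convex hull of $\mu_k$ and $p_k(\mathcal C(S))$, and let $\bar Z_k(S)=\max_{y\in\mathcal C(S)}|[G(y-\mu)]_k|$.

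A *weight* is a vector $\alpha\ge0$ with $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le1/d$, viewed as a measure on players. Each row $G_k$ is a weight. Comparing with $p_k(\eta)$ gives

$$|I_k(S)|\le\kappa G_k(\mathcal D(S)),\qquad\max\{|I_k^+(S)|/\kappa,\ \bar Z_k(S)\}\le G_k(\mathcal D^+(S))+|[G\zeta]_k|.\tag{3}$$

The next proof exempts one more player at each step, much as in the self-avoiding walk recursion of Weitz (2006).

**Lemma 1.** *For all weights $\alpha$, sets $S$, $q\ge1$ and $w\ge0$,*

$$\|\alpha(\mathcal D(S))\|_{L^q}\le C\frac{|S|+q}d,\qquad\|\alpha(\mathcal D^+(S))\|_{L^q}+\|\bar Z_k(S)\|_{L^q}\le C\sqrt{\frac{|S|+q}d},$$

*and $\mathbb P(\bar Z_k(S)>w)\le e^{1+|S|-cdw^2}$. The constants depend only on $\kappa$.*

*Proof.* Let $H_s$ be the supremum of $\|\alpha(\mathcal D^+(S))\|_{L^q}$ over weights and $|S|\le s$. Write

$$\mathbb E\,\alpha(\mathcal D^+(S))^q=\sum_k\alpha_k\,\mathbb E\big[\mathbf 1\{k\in\mathcal D^+(S)\}\,\alpha(\mathcal D^+(S))^{q-1}\big].$$

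The terms with $k\in S$ total at most $(s/d)H_s^{q-1}$. For $k\notin S$, (F2) shows that $k\in\mathcal D^+(S)$ forces $U_k\in I_k^+(S+k)$. Enlarge $S$ to $S+k$ in the second factor, so that it no longer depends on $U_k$, and integrate over $U_k$. Hoeffding's inequality gives $\|[G\zeta]_k\|_{L^q}\le C\sqrt{q/d}$. By (3) and Hölder's inequality,

$$H_s^q\le(e_s+\kappa H_{s+1})H_{s+1}^{q-1},\qquad e_s=s/d+C\sqrt{q/d}.$$

Put $\bar\kappa=(1+\kappa)/2$. Either $H_s\le H_{s+1}\le2e_s/(1-\kappa)$, or $H_s\le\bar\kappa^{1/q}H_{s+1}$. Since every $H_s\le1$, iteration gives

$$H_s\le C\sup_{t\ge0}\bar\kappa^{t/q}e_{s+t}\le C\{(s+q)/d+\sqrt{q/d}\}.$$

Together with $H_s\le1$ and (3), this proves the second bound. The first follows in the same way, using $I_k$ and $e_s=s/d$. For the tail, apply Markov's inequality with $q=cdw^2-|S|$. If this $q$ is below one, the claim is trivial. ∎

We will twice use the following identity. Suppose that, for $i\in S$, the variable $\psi_i^S$ depends on $U_S$ only through $U_i$, and integrates to zero over $U_i$. Write $\psi_i=\psi_i^{\{i\}}$. For $i\ne j$ and $S=\{i,j\}$,

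$$\mathbb E\,\psi_i\psi_j=\mathbb E\,(\psi_i-\psi_i^S)(\psi_j-\psi_j^S),\tag{4}$$

because each of the three extra terms vanishes on integrating over $U_i$ or $U_j$.

Put $\xi(y)=y-p(y)$ and $r(y)=\xi(y)-\zeta$. For a quantity $W(y)$, let $[W]_q$ be the $L^q$ norm of the maximum of $|W(y)|$ over all equilibria. For vectors we use the Euclidean norm.

**Lemma 2.** *Let $z_i(y,\eta)$ be deterministic functions with $\|z_i(\eta,\eta)\|_{L^4}\le C$. Suppose that changing $y$ and $\eta$ on a set $S'$ changes $z_i$ by at most $C\sqrt d\,\alpha^i(S')$, for some weight $\alpha^i$. Then for every fixed $v\in\mathbb R^n$,*

$$\Big[\sum_iv_ir_iz_i\Big]_2\le C\big(d^{-1/4}\|v\|+d^{-1}\|v\|_1\big).$$

*Proof.* Let $i\in S$ and $|S|\le2$. Let $y$ range over $\mathcal C(S)$, and let $\eta'$ range over the binary vectors equal to $\eta$ off $S$. This range does not depend on $U_S$. Consider

$$\big(\mathbf 1\{U_i\le p_i(y)\}-p_i(y)-\zeta_i\big)\,z_i(y,\eta').$$

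Let $\psi_i^S$ be its value at the coordinatewise smallest $(y,\eta')$, and let $\omega_i^S$ be its oscillation. Then (4) applies. Let $\bar z$ be the maximum of $|z_i|$ over the range, and $\Delta z$ the oscillation of $z_i$. With $I=I_i(S)$ and $I^+=I_i^+(S)$,

$$|\psi_i^S|\le(\mathbf 1\{U_i\in I^+\}+|I^+|)\bar z,$$

$$\omega_i^S\le(\mathbf 1\{U_i\in I\}+|I|)\bar z+(\mathbf 1\{U_i\in I^+\}+|I^+|)\Delta z.$$

We have $\bar z\le|z_i(\eta,\eta)|+C\sqrt d\,\alpha^i(\mathcal D^+(S))$ and $\Delta z\le C\sqrt d\,\alpha^i(\mathcal D(S))$. By Lemma 1 and (3), the $L^4$ norms of $|I|,|I^+|,\bar z,\Delta z$ are at most constant multiples of $d^{-1},d^{-1/2},1,d^{-1/2}$. Therefore

$$\mathbb E(\psi_i^S)^2+\mathbb E(\omega_i^S)^2\le Cd^{-1/2},\qquad\Big\|\int\omega_i^S\,dU_i\Big\|_{L^2}\le C/d.$$

For $S=\{i,j\}$, the variables $\omega_i^S$ and $\omega_j^S$ are independent given $U_{-S}$, so $\mathbb E\,\omega_i^S\omega_j^S\le C/d^2$. The ranges increase with $S$. Hence this also bounds $\mathbb E\,\omega_i^{\{i\}}\omega_j^{\{j\}}$ and, by (4), $|\mathbb E\,\psi_i\psi_j|$.

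At every equilibrium, the sum in the lemma is at most $|\sum_iv_i\psi_i|+\sum_i|v_i|\omega_i^{\{i\}}$ in absolute value. Expanding the two second moments completes the proof. ∎

## Appendix B Proofs of Theorem 2 and Proposition 1

Define $P_i(u)$ by clipping $u$ to within $w_0$ of $[G\mu]_i$ in the expression $F(\beta u+X_i^\top\gamma)$. Appendix A applies to this game, and its equilibria include $\mathcal E_\mu$. From now on $[\cdot]_q$ and all stochastic orders refer to maxima over $\mathcal E_\mu$, where $\xi=y-F(m^\theta)$. Put

$$\phi_i=\mu_i(1-\mu_i),\quad\Phi=\operatorname{diag}(\phi),\quad B=G(I-\beta\Phi G)^{-1},\quad Z=G(y-\mu),\quad\epsilon=d^{-1/4}+\sqrt n/d.$$

Indices are bounded, so $\phi_i\ge c$.

### B.1 Linearization

For $t\ge1$, the entries of $G^t$ are at most $1/d$. Its column sums are at most $K$, because $DG^t$ is symmetric. Entrywise, $|B|\le\sum_{t\ge0}\kappa^tG^{t+1}$. Thus $|B_{ij}|\le C/d$, the absolute row and column sums of $B$ are bounded, and $\|B\|\le C$. Since $G=B(I-\beta\Phi G)$, we also have $\|B\|_F^2\asymp n/d$.

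**Lemma 3.** *For fixed $v$,*

$$[v^\top r]_2\le C\epsilon\|v\|,\qquad[Z-B\zeta]_2\le C\sqrt n\,d^{-3/4},\qquad[\xi^\top Z-\zeta^\top B\zeta]_1\le C\epsilon\sqrt{n/d}.$$

*Proof.* The first bound is Lemma 2 with $z_i=1$. Applied to rows and columns of $B$, that lemma also gives $[(Br)_i]_2+[(B^\top r)_i]_2\le Cd^{-3/4}$.

Taylor's theorem gives $y-\mu=\xi+\beta\Phi Z+\varrho$ with $|\varrho_i|\le CZ_i^2$. Hence $Z=B(\xi+\varrho)$, and $[\varrho_i]_2\le C/d$ by Lemma 1. The second bound follows. For the third, write

$$\xi^\top Z-\zeta^\top B\zeta=r^\top(B\xi+B^\top\zeta)+(B^\top\xi)^\top\varrho.$$

The last term contributes at most $Cnd^{-3/2}$, by Cauchy–Schwarz.

For the other term, use Lemma 2 with $v=d^{-1/2}\mathbf 1$ and $z=\sqrt d\,\{B\xi(y)+B^\top(\eta-\mu)\}$. The weights are constant multiples of the rows of $|B|+|B|G+|B|^\top$. The moment condition follows from Hoeffding's inequality, since $\xi(\eta)=\zeta-\{p(\eta)-\mu\}$ and $|p(\eta)-\mu|\le|G\zeta|$. The resulting bound is $C(\sqrt n\,d^{-3/4}+nd^{-3/2})=C\epsilon\sqrt{n/d}$. ∎

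**Lemma 4.** *The function $J$ is concave in $\beta$. On $[-b,b]\times(0,1/4]^n$ we have $|\partial_\beta^3J|\le Cn/d$, and $|\partial_{\phi_i}\partial_\beta^jJ|\le C/d$ for $j=0,1,2$. At the true $(\beta,\phi)$, we have $\partial_\beta J=-\operatorname{tr}(\Phi B)$ and $\partial_\beta^2J=-\operatorname{tr}\{(\Phi B)^2\}$.*

*Proof.* The matrix $\Phi G$ is similar to $H=\Phi^{1/2}D^{-1/2}AD^{-1/2}\Phi^{1/2}$, so $J=\operatorname{tr}g(\beta H)$. Here $\|H\|\le1/4$, $H_{ii}=0$ and $(H^2)_{ii}\le\phi_i/d$.

For smooth $\varphi$, we have $\partial_{\phi_i}\operatorname{tr}\varphi(H)=[H\varphi'(H)]_{ii}/\phi_i$. Since $|x\varphi'(x)-x\varphi'(0)|\le Cx^2$ on the spectrum, this is at most $C/d$ in absolute value. Take $\varphi(x)=x^jg^{(j)}(\beta x)$. The remaining claims follow by differentiating in $\beta$, noting that at the truth the spectrum of $\beta H$ lies in $[-\kappa,\kappa]$. ∎

### B.2 Proof of Theorem 2(a)

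Let $\Pi$ project onto the column space of $X$, orthogonally for the norm $\|v\|_\Phi^2=v^\top\Phi v$. Put

$$\rho=(I-\Pi)G\mu,\qquad\tilde Z=(I-\Pi)Gy=\rho+Z-\Pi Z,\qquad\mathcal I=\|\rho\|^2+n/d.$$

Let $\Xi$ be the length of the Euclidean projection of $\xi$ onto that column space. The space has dimension at most $M$, so Lemma 3 gives

$$[\Xi]_2\le C(1+\epsilon),\qquad[\Pi Z]_2\le C(1+\sqrt n\,d^{-3/4}).\tag{5}$$

Define the score and its approximation by

$$\Psi=\xi^\top\tilde Z+\partial_\beta J(\beta,f(m^\theta)),\qquad Q=\rho^\top\zeta+\zeta^\top B\zeta-\operatorname{tr}(\Phi B),$$

where $\partial_\beta$ acts on the first argument of $J$ only. Then $\mathbb EQ=0$ and $\mathbb EQ^2\le C\mathcal I$. By Lemma 4,

$$\Psi-Q=\rho^\top r+(\xi^\top Z-\zeta^\top B\zeta)-\xi^\top\Pi Z+O(\|Z\|_1/d).$$

Lemmas 1 and 3 and the bounds (5) now give

$$[\Psi-Q]_1\le C(1+\epsilon\sqrt{\mathcal I}).\tag{6}$$

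Next, $\|\rho+B\zeta\|_\Phi^2$ has variance at most $C\mathcal I$ and mean

$$V_1=\|\rho\|_\Phi^2+\sum_{i,j}\phi_i\phi_jB_{ij}^2\asymp\mathcal I.$$

Also $[\tilde Z-\rho-B\zeta]_2^2\le C(1+nd^{-3/2})$. By Chebyshev's inequality, $\|\tilde Z\|^2\ge c\mathcal I$ for all $y\in\mathcal E_\mu$, except on an event of probability at most $C(1+nd^{-3/2})/\mathcal I\le C(1+\epsilon)/\sqrt{\mathcal I}$.

For $\theta'\in\Theta$, put $h=\beta'-\beta$ and $v=m^{\theta'}-m^\theta$. Then $v=h\tilde Z+x$ with $x$ in the column space of $X$, and $\|v\|_\Phi^2=h^2\|\tilde Z\|_\Phi^2+\|x\|_\Phi^2$. Bounded indices give

$$\xi^\top v-C\|v\|^2\le\ell(\theta')-\ell(\theta)\le\xi^\top v-c\|v\|^2.\tag{7}$$

By Lemma 4, the term $J$ in (2) increases by at most $h\,\partial_\beta J(\beta,f(m^\theta))+C\|v\|_1/d$. At the maximizer, therefore,

$$c\|v\|^2\le|h\Psi|+C(\Xi+\epsilon)\|v\|.$$

Outside the exceptional event, $|h|\le C\|v\|/\sqrt{\mathcal I}$, and so

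$$\sqrt{\mathcal I}\,|h|\le C\|v\|\le C\big(|\Psi|/\sqrt{\mathcal I}+\Xi+\epsilon\big).\tag{8}$$

On the exceptional event, $|h|\le2b$. By (5) and (6), $[\hat\beta-\beta]_1\le C(1+\epsilon)/\sqrt{\mathcal I}$. Since $\mathcal I\ge n/d$, this proves (a). ∎

### B.3 Proof of Theorem 2(b)

Now $\epsilon\to0$ and $\mathcal I\asymp n/d\to\infty$. The bounds above give $\Psi=Q+o_p(\sqrt{\mathcal I})$ and $\|\tilde Z\|_\Phi^2=V_1+o_p(\mathcal I)$. Lemma 1 gives $\|Z\|_\infty=o_p(1)$. By (8), $\|v\|=O_p(1)$ at the maximizer.

We have $X(\gamma'-\gamma)=x-ha\mathbf 1-h\Pi(Gy-a\mathbf 1)$ and $\|Gy-a\mathbf 1\|=O_p(\sqrt{n/d})$. The eigenvalue condition then gives $\|\theta'-\theta\|=o_p(1)$, uniformly over bounded $\|v\|$. Such $\theta'$ thus lie in $\Theta$ with probability tending to one, and $\|v\|_\infty=o_p(1)$.

By Taylor's theorem and Lemma 4, the increment of the objective (2) is, uniformly over bounded $\|v\|$,

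$$hQ-\tfrac12h^2V+\xi^\top x-\tfrac12\|x\|_\Phi^2+o_p(1),\qquad V=V_1+\operatorname{tr}\{(\Phi B)^2\}\asymp n/d.$$

The maximizer of this quadratic also has $\|v\|=O_p(1)$. Comparing the two maximizers gives $\sqrt V(\hat\beta-\beta)=Q/\sqrt V+o_p(1)$. Since $\|\hat\phi-\phi\|_\infty=o_p(1)$, Lemma 4 gives $\hat V/V\to1$ in probability.

It remains to treat $N_n=Q/\sqrt V$. The diagonal terms of $Q$ have variance $O(n/d^2)$. The rest is a multilinear polynomial of degree two in $\zeta$, with variance

$$\|\rho\|_\Phi^2+\sum_{i\ne j}\phi_i\phi_j(B_{ij}^2+B_{ij}B_{ji})=V-O(n/d^2).$$

The eigenvalue condition bounds the regression coefficients of $G\mu-a\mathbf 1$ on $X$, so $\|\rho\|_\infty=O(1)$. The terms involving any one $\zeta_i$ therefore have variance $O(1)=o(V)$.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 2.1). It concerns a unit-variance multilinear polynomial of bounded degree in independent standardized variables with bounded third moments. If the largest influence tends to zero, then replacing the variables by Gaussians changes the distribution function by $o(1)$.

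After this replacement and a rotation, our normalized polynomial is $\sum_k\{a_kW_k+\lambda_k(W_k^2-1)\}$, with independent standard normal $W_k$ and $\max_k|\lambda_k|=O(V^{-1/2})$. Its cumulant of order $j\ge3$ is $O(V^{-(j-2)/2})$, so it is asymptotically standard normal. ∎

### B.4 Proof of Proposition 1

Here $1+\epsilon=o(\sqrt{n/d})$. By Lemma 3 and (5), both $\xi^\top(Gy-a\mathbf 1)$ and $\xi^\top\tilde Z$ equal $\operatorname{tr}(\Phi B)+o_p(n/d)$. Since $\beta>0$,

$$cn/d\le\beta\operatorname{tr}\{(\Phi G)^2\}\le\operatorname{tr}(\Phi B)\le Cn/d.$$

With probability tending to one, $\|Gy-a\mathbf 1\|^2\le Cn/d$. The choice $v=h_0(Gy-a\mathbf 1)$ is feasible for a small constant $h_0>0$, and by (7) it increases $\ell$ by at least $cn/d$.

By (7) again, any $\theta'$ increases $\ell$ by at most $h\,\xi^\top\tilde Z+C\Xi^2$. Since $\Xi^2=o_p(n/d)$, the maximizer has $h\ge c$. ∎

## Appendix C A comparison inequality for threshold games

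If each $P_i$ is increasing, the best response is $\mathbf 1\{[Ay]_i\ge\tau_i\}$. The thresholds $\tau_i\in\{0,\dots,d_i+1\}$ are independent, with $\mathbb P(\tau_i\le j)=P_i(j/d_i)$ for $j\le d_i$. The two endpoints correspond to dominant actions.

Split $\mathcal D(\emptyset)$ into its connected components in the network. Every $y\in\mathcal C(\emptyset)$ that is constant on each component is an equilibrium. Indeed, fixed players best respond by (F2). A free player sees its smallest possible count when its component plays 0, and its largest when the component plays 1. Let $Y^{\rm coin}$ be the equilibrium obtained by tossing a fair coin for each component.

**Proposition 2.** *Let $\nu_i,\nu_i'$ be threshold laws. Suppose each gives mass at least $p_0$ to both endpoints, and mass in $[\kappa_0/d,\kappa_1/d]$ to every other point, where $0<\kappa_0\le\kappa_1\le p_0/(64K)$. There is $c_1=c_1(K,p_0,\kappa_0)>0$ such that, if $\max_i\mathrm{TV}(\nu_i,\nu_i')\le c_1/d$, then for every $\mathcal A\subseteq\{0,1\}^n$,*

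$$\mathbb P_{\nu'}(Y^{\rm coin}\in\mathcal A)\le\mathbb P_\nu(\mathcal E\cap\mathcal A\ne\emptyset)+n^2e^{-p_0d/8}.$$

We move from $\nu'$ to $\nu$ while gradually allowing more choice of equilibrium, and show that the gain covers the loss. Comparing two such derivatives by local modification is the enhancement method of Aizenman and Grimmett (1991).

### C.1 Interpolation and isolated sets

For $t\in[0,1]$, draw $\tau_i$ from $(1-t)\nu_i'+t\nu_i$. Independently label every connected set of players with $0$, $1$ or $*$, with probabilities $(1-t)/2$, $(1-t)/2$ and $t$. Let $\mathcal N\subseteq\mathcal E$ contain the profiles in $\mathcal C(\emptyset)$ where each component plays its label, with $*$ allowing either constant action.

Put $\Gamma(t)=\mathbb P(\mathcal N\cap\mathcal A\ne\emptyset)$. It suffices to show that $\Gamma'\ge-n^2e^{-p_0d/8}$. We may assume $d\ge4/p_0$, since otherwise the proposition is trivial.

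Let $\mathcal F_S$ be generated by the labels and the thresholds outside $S$. Call $S$ *isolated* if no player in $\mathcal D(S)\setminus S$ has a neighbor in $S$. This event lies in $\mathcal F_S$.

If $S$ is isolated and $R\subseteq S$, then $\mathcal C(R)$ agrees with $\mathcal C(S)$ outside $S$. To see this, enlarge $\mathcal C(R)$ by freeing the players of $\mathcal D(S)\setminus S$. These players then see the same neighbor profiles as in $\mathcal C(S)$. The enlarged cube is thus $R$-supported, and so equals $\mathcal C(R)$.

For isolated $S$, apply the label rule to the components of $\mathcal D(S)\setminus S$, obtaining a set of profiles on $S^c$. For $\sigma\in\{0,1\}^S$, let $\chi_S(\sigma)$ indicate that one of them, joined with $\sigma$, lies in $\mathcal A$. The function $\chi_S$ is $\mathcal F_S$-measurable, and $\Gamma=\mathbb E\chi_\emptyset$.

No component crosses the boundary of an isolated set. Hence, for isolated $S$ and $R\subseteq S$:

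* **(I1)** If $R$ is isolated, then $\chi_R(\cdot)=\max_{\sigma\in\mathcal Y}\chi_S(\cdot,\sigma)$ for a nonempty $\mathcal Y\subseteq\{0,1\}^{S\setminus R}$ whose elements respect dominant actions.
* **(I2)** If the players of $S\setminus R$ have dominant actions $\sigma$, then $R$ is isolated and $\chi_R(\cdot)=\chi_S(\cdot,\sigma)$. Given $\mathcal F_S$, this has probability at least $p_0^{|S\setminus R|}$.

For connected $R$, let $\operatorname{cl}(R)$ be the component of $\mathcal D(R)$ that contains $R$. Let $d_S(j)$ count the neighbors of $j$ in $S$. If $\operatorname{cl}(R)=S$, then $\mathcal C(S)=\mathcal C(R)$ by (F3), so $S$ is isolated. Each $j\in S\setminus R$ is free, so $\tau_j$ takes one of $d_S(j)$ interior values determined by $\mathcal F_S$. Hence

$$\mathbb P(\operatorname{cl}(R)=S\mid\mathcal F_S)\le\pi(S,R):=\prod_{j\in S\setminus R}\frac{\kappa_1d_S(j)}d.\tag{9}$$

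**Lemma 5.** *If $R$ is connected and $|R|\le3$, then $\sum_S|S|^2\,\pi(S,R)\,p_0^{-|S\setminus R|}\le C$, where the sum is over connected $S\supseteq R$.*

*Proof.* Fix $m=|S\setminus R|$. The sum of $\prod_jd_S(j)$ counts sets $S$ equipped with one arrow from each $j\in S\setminus R$ to a neighbor in $S$.

Delete one arrow from each directed cycle. This leaves trees directed toward the vertices of $R$ or toward the tails of the deleted arrows. Since $S$ is connected, we can add network edges to obtain a forest with $m$ edges rooted at $R$.

Depth-first traversal shows that there are at most $2^{2m+3}(Kd)^m$ such forests. The original arrows are recovered by marking the added edges, in at most $2^m$ ways, and restoring the deleted arrows. A tree with $m'$ vertices allows at most $m'^2\le4^{m'}$ choices for its deleted arrow.

The count is thus at most $8(32Kd)^m$, and the sum in the lemma is at most $8\sum_m(m+3)^22^{-m}$. ∎

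### C.2 Proof of Proposition 2

For connected $S$, let $E_S\in\mathcal F_S$ be the event that $S$ is isolated and $\chi_S(0,\dots,0)\ne\chi_S(1,\dots,1)$. Put $\Sigma_m=\sum_{|S|=m}\mathbb P(E_S)$. By the product rule, $\Gamma'=\Gamma'_{\rm lab}+\Gamma'_{\rm thr}$, the contributions of the labels and of the thresholds.

*Step 1: the gain from labels.* The label of $S$ matters only if $S$ is a component of $\mathcal D(\emptyset)$. In that case it contributes the maximum of two values of $\chi_S$ minus their average. Thus

$$\Gamma'_{\rm lab}=\tfrac12\sum_S\mathbb P(E_S,\ S\text{ is a component}).$$

Suppose $E_S$ holds and $|S|\ge2$. For $j\in S$, let $n_j$ count its neighbors outside $S$ that are fixed at 1 in $\mathcal C(S)$. If $\tau_j=n_j+1$ for all $j\in S$, then $\mathcal C(S)$ is $\emptyset$-supported, and $S$ is a component. These threshold values are interior, so

$$\Gamma'_{\rm lab}\ge c\,(d^{-2}\Sigma_2+d^{-3}\Sigma_3).\tag{10}$$

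*Step 2: the loss from thresholds.* Call $i$ *influential* if $\chi_\emptyset$ is nonconstant in $\tau_i$, given everything else. Then $|\Gamma'_{\rm thr}|\le(c_1/d)\sum_i\mathbb P(i\text{ is influential})$.

If $i$ is influential and $\operatorname{cl}(\{i\})=S$, then $\chi_S$ is nonconstant by (I1). A nonconstant $\chi_S$ changes across some edge of $\{0,1\}^S$, say in direction $l$. Fixing the other players of $S$ as in (I2) produces $E_{\{l\}}$. With (9), this gives

$$\mathbb P(i\text{ is influential})\le\sum_{S\ni i}\pi(S,\{i\})\,p_0^{1-|S|}\sum_{l\in S}\mathbb P(E_{\{l\}}).$$

For $i,l\in S$ we have $\pi(S,\{i\})\le|S|\,\pi(S,\{l\})$. Summing over $i$ and using Lemma 5,

$$|\Gamma'_{\rm thr}|\le Cc_1\Sigma_1/d.\tag{11}$$

*Step 3: one action is three minus two.* Let $R=(l,j,k)$ be a path on three distinct vertices. Let $E'_R$ be the event that $R$ is isolated and $\chi_R(0,0,0)\ne\chi_R(1,0,0)$.

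Suppose that $E_{\{l\}}$ holds, that $j$ and $k$ have dominant action 0, and that $\operatorname{cl}(R)=S$. By (I1), there is $\sigma$ with $\chi_S(0,0,0,\sigma)\ne\chi_S(1,0,0,\sigma)$. The isolation of $S$ and the existence of $\sigma$ are determined by $\mathcal F_S$. Fixing $S\setminus R$ at $\sigma$ as in (I2) produces $E_R'$. By (9) and Lemma 5,

$$\mathbb P(E_{\{l\}},\ j\text{ and }k\text{ have dominant action }0)\le C\,\mathbb P(E'_R).\tag{12}$$

On $E_R'$, the value $\chi_R(1,1,1)$ differs from either $\chi_R(0,0,0)$ or $\chi_R(1,0,0)$. In the first case $E_R$ holds. In the second, giving $l$ the dominant action 1 produces $E_{\{j,k\}}$. Hence

$$\mathbb P(E'_R)\le\mathbb P(E_R)+p_0^{-1}\mathbb P(E_{\{j,k\}}).\tag{13}$$

By the Chernoff bound, except with probability $ne^{-p_0d/8}$, every player has at least $p_0d/2$ neighbors with dominant action 0. Each $l$ then starts at least $p_0^2d^2/8$ paths in which $j$ and $k$ have that dominant action.

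Sum (12) and (13) over all paths. Each triple occurs at most six times, and each pair at most $2Kd$ times. Therefore

$$\Sigma_1\le C(d^{-1}\Sigma_2+d^{-2}\Sigma_3)+n^2e^{-p_0d/8}.$$

Together with (10) and (11), this gives $\Gamma'\ge-n^2e^{-p_0d/8}$ when $c_1$ is small. ∎

## Appendix D Proofs of Theorems 3 and 1

Proposition 2 absorbs a change in payoffs at typical peer averages. We first show that a change at atypical peer averages is hard to detect.

**Lemma 6.** *Let $P_i^t(u)=F(m_i(u)+t\,e(u))$ for $t$ in an interval. Suppose these indices are bounded and piecewise linear in $u$, with slopes in $[\beta,1]$ for some $\beta>0$. Let $\mu^t$ be the fixed point. Suppose $e$ is 1-Lipschitz and vanishes within distance $w$ of every $[G\mu^t]_i$. Then, for every function $\varphi$ from cubes to $[0,1]$,*

$$\big|\partial_t\,\mathbb E_t\varphi(\mathcal C(\emptyset))\big|\le C\sqrt{n/d}\;e^{-cdw^2}.$$

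*Proof.* Fix $t$. Appendix A applies with $\kappa=1/4$.

For $i\in S$, the interval $I_i(S)$ cuts $[0,1]$ into three cells, of which the middle one may be empty. Let $\psi_i^S$ be the $t$-derivative of the log length of the cell containing $U_i$, with $\mathcal C(S)$ held fixed. It integrates to zero over $U_i$. The expectation in the lemma is multilinear in the threshold laws, so the product rule and (F4) give

$$\partial_t\mathbb E_t\varphi=\mathbb E\Big[\varphi\sum_i\psi_i\Big].$$

It suffices to bound the second moment of the sum.

*Diagonal terms.* The derivative $\partial_tP_i^t(u)$ is a Lipschitz function of $P_i^t(u)$, because the slopes are bounded below. On the middle cell, $\psi_i^S$ is a difference quotient of this function, so it is bounded. The outer cells have length at least $c$, so there $|\psi_i^S|\le C\bar Z_i(S)$. Moreover, $\psi_i^S=0$ unless $\bar Z_i(S)>w$. By (3), Lemma 1 and Cauchy–Schwarz,

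$$\mathbb E\psi_i^2\le Cd^{-1}e^{-cdw^2}.$$

*Cross terms.* For $j\in S$ and $x\in\{0,1\}$, define

$$\mathcal D_{j,x}(S)=\mathcal D(S)\setminus\mathcal D(S-j)\big|_{U_j=x},\qquad\Omega_j(S)=G_j(\mathcal D(S))\,\mathbf 1\{\bar Z_j(S)>w\}.$$

Neither depends on $U_S$, and $\Omega_j$ increases with $S$.

Take $S=\{i,j\}$. By (F4), $|\psi_i-\psi_i^S|$ is at most $\sum_x\big|\psi_i|_{U_j=x}-\psi_i^S\big|$, which does not depend on $U_j$. Each summand compares two nested middle cells, whose lengths differ by some $\delta\le G_i(\mathcal D_{j,x}(S))$.

The integral of the summand over $U_i$ is at most $C\delta$. Indeed, the two partitions disagree on a set of length $\delta$. On common outer cells, the values differ by at most $C\delta$. On the smaller middle cell, the difference quotients differ by at most $C\delta/|I_i(S)|$.

The same holds with $i$ and $j$ exchanged, and those summands vanish unless $\bar Z_j(S)>w$. By (4) and conditional independence given $U_{-S}$,

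$$|\mathbb E\psi_i\psi_j|\le C\sum_x\mathbb E\big[G_i(\mathcal D_{j,x}(S))\,\Omega_j(S)\big].\tag{14}$$

Fix $j$ and $x$. Let $v_s(k)$ be the maximum of $\mathbb E[\mathbf 1\{k\in\mathcal D_{j,x}(S)\}\Omega_j(S)]$ over $S\ni j$ with $|S|\le s$. By Lemma 1,

$$v_s(j)\le\omega_s:=C(s/d)\,e^{s/2-cdw^2}.$$

No $k\in S-j$ belongs to $\mathcal D_{j,x}(S)$. For $k\notin S$, (F4) shows that membership requires

$$U_k\in I_k(S+k)\setminus I_k(S+k-j)\big|_{U_j=x}.$$

This set has length at most $\kappa G_k(\mathcal D_{j,x}(S+k))$. Replace $\Omega_j(S)$ by $\Omega_j(S+k)$ and integrate over $U_k$. With $\mathbf e_j$ the $j$th basis vector, this gives $v_s\le\omega_s\mathbf e_j+\kappa Gv_{s+1}$.

Iterating, the right side of (14) is at most $C\sum_{m\ge0}\kappa^m\omega_{m+2}(G^{m+1})_{ij}$. Rows of $G^{m+1}$ sum to one and $\kappa\sqrt e<1$, so the sum over $j$ is at most $Cd^{-1}e^{-cdw^2}$. Thus $\mathbb E(\sum_i\psi_i)^2\le C(n/d)e^{-cdw^2}$. ∎

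*Proof of Theorem 3.* Put $p_0=F(-ML-1)$ and $\beta_*=p_0/(32K)$. Let $e_0(u)$ be $u-a$ clipped to $[-3w,3w]$, and let $e(u)=u-a-e_0(u)$. For $0\le t\le h$, define

$$P_i^t(u)=F\big(\beta u+X_i^\top\gamma+he_0(u)+te(u)\big).$$

At $t=h$ this is the model $\theta_h$. All slopes of the index lie in $[\beta,2\beta]$.

First compare $t=0$ with the model $\theta$. The difference of the response functions is at most $Chw$. Its derivative is at most $Chw+Ch\mathbf 1\{|u-a|\le3w\}$ in absolute value. The threshold laws are therefore within $Chw$ in total variation. Their endpoint masses are at least $p_0$, and their interior masses lie in $[c/d,\beta/(2d)]$. So Proposition 2 applies when $hw\le c/d$.

Next compare $t=0$ with $t=h$. The fixed points satisfy

$$\|G(\mu^t-\mu)\|_\infty\le\tfrac14\|G(\mu^t-\mu)\|_\infty+\tfrac14hw.$$

Hence $\|G\mu^t-a\mathbf 1\|_\infty\le2w$, and Lemma 6 applies to the probability that $Y^{\rm coin}\in\mathcal A$ given the cube.

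Let $\Delta$ denote the bound claimed in the theorem. The two comparisons give, for every $\mathcal A$,

$$\mathbb P_{\theta_h}(Y^{\rm coin}\in\mathcal A)\le\mathbb P_\theta(\mathcal E\cap\mathcal A\ne\emptyset)+\Delta.$$

We finish by duality, as in Artstein (1983). Let $\mathsf s'$ be the coin rule. The laws obtainable under $\theta$ form a compact convex set. With $\varphi$ ranging over functions from $\{0,1\}^n$ to $[0,1]$, the minimax theorem gives

$$\min_{\mathsf s}\mathrm{TV}(\mathbb P_{\theta,\mathsf s},\mathbb P_{\theta_h,\mathsf s'})=\max_\varphi\Big\{\mathbb E_{\theta_h}\varphi(Y^{\rm coin})-\mathbb E_\theta\max_{y\in\mathcal E}\varphi(y)\Big\}.$$

Integrating the previous inequality over the level sets of $\varphi$ bounds this by $\Delta$. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2(a), since $\mathcal E_\mu=\mathcal E$.

For the lower bound, take $\beta=\min(\beta_*,b/2,L)$, $\gamma=(-\beta/2,0,\dots,0)$ and $a=1/2$. Then $\mu=\frac12\mathbf 1$, so Theorem 3 allows every $w\ge0$. Also $\theta_h\in\Theta$. Consider two choices:

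* $w=0$ and $h=c'\sqrt{d/n}$;
* $w=C'\sqrt{\log(e+n/d^2)/d}$ and $h=c'/(dw)$.

Choose $C'$ so that $e^{-cdw^2}\le(e+n/d^2)^{-1/2}$ in the second case, and then choose $c'$ small. Since $d\ge C\log n$, the total variation distance in Theorem 3 is at most $1/2$ in both cases.

The risks of any estimator at the two laws sum to at least $h(1-\mathrm{TV})$. Hence $\mathcal R\ge h/4$ for both values of $h$. ∎

## Appendix E Details for Example 1

Let $\bar\pi=\mathbb ET_1$, and let $a$ solve $a=\mathbb EF(\beta a+\gamma_1+\gamma_2T_1+\gamma_3\bar\pi)$. The variables $\mu_i^0=F(\beta a+\gamma_1+\gamma_2T_i+\gamma_3\bar\pi)$ are independent with mean $a$. Put $\dot T=T-\bar\pi\mathbf 1$. Entrywise,

$$|G\mu-a\mathbf 1|\le|G\mu^0-a\mathbf 1|+C\,G|G\dot T|+\kappa\,G|G\mu-a\mathbf 1|.$$

Taking the largest $L^2$ norm of an entry gives $\mathbb E\|G\mu-a\mathbf 1\|^2\le Cn/d$. Taking the largest entry and using Hoeffding's inequality gives the uniform bound.

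Finally, suppose $d=o(n)$. We have $\operatorname{tr}G=0$, $\|G\|\le\sqrt K$ and $\|G\|_F^2\asymp n/d\to\infty$. By Chebyshev's inequality, the Gram matrix of $\mathbf 1/\sqrt n$, $\dot T/\sqrt n$ and $G\dot T/\|G\|_F$ converges in probability to a positive diagonal matrix. The columns $\mathbf 1,\dot T,G\dot T$ are a fixed invertible transformation of those of $X$. This gives the eigenvalue bound.
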